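# BANKING WITHOUT CODES: CHECKPOINTS ARE INSTANCE-OPTIMAL FOR FINITE NONABELIAN PRODUCTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A preparation could store any function of its inputs, yet the theory of compute banking considers only saved intermediate results. We show that, for ordered products in any finite nonabelian group, this restriction loses only constant factors, provided execution may use inverses and sees the overwritten values. For every randomized bounded-error scheme with $S$ bits of storage, one deterministic bank of checkpoints matches its expected input reads within an absolute constant *on every change set simultaneously*. The bank stores $O(S)$ bits and the total product. Preparation work and value-independent plans are uncharged on both sides. Without inverses or overwritten values, a logarithmic factor more storage suffices and can be necessary, at an additive logarithmic cost per change. Interval-validity probabilities therefore determine the best mean cost of arbitrary encodings, up to constant factors in cost and storage. They still do not suffice for meeting deadlines. Over persistent updates to $m$ inputs, a prediction-free bank with constant-factor extra storage is $O(\log m)$-competitive with every scheme that knows all future change sets. This ratio is optimal for budgets between $\log_2 m$ and $\sqrt m$ records.

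## 1 INTRODUCTION

Spare compute can be spent on anything that fits in storage. Anonymous (2027) spend it on intermediate results of an ordered associative computation, and identify what must be predicted to choose among them. Neither their learner nor their comparator may use encoded snapshots, inverse updates or repair. This leaves a prior question open: *is saving intermediate results a good way to prepare at all?*

There are reasons for doubt. A checkpoint helps near one location, whereas a parity word can protect inputs scattered anywhere. A code might let the executor decide which checkpoints to reconstruct after seeing the changes, and so replace prediction. On general computation graphs, storing combinations of values can give a polynomial advantage (Marszalik, 2026).

We answer the question for products in finite nonabelian groups, which include permutations of at least three points and invertible affine transitions over finite fields of size at least three. Take any bounded-error scheme with limited storage. It may use nonlinear encodings, shared randomness, adaptive reads and unlimited computation. Theorem 1 gives a single set of checkpoints that is as good, up to absolute constants, on every change set. The checkpoints use inverses and overwritten values. Proposition 4 identifies the logarithmic storage cost of giving these up.

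Because the comparison is pointwise, it covers every update law and deadline at once. The best mean cost over all encodings reduces, within constant factors in cost and storage, to a partition problem on interval-validity probabilities. An exponential gap between interval statistics and deadline completion survives every encoding with constant-factor extra storage.

The same argument bounds the value of prediction when updates persist and the bank is repaired. With constant-factor extra storage, an online bank's total work is within $O(\log m)$ of any scheme that knows all future change sets, after an additive startup cost. For a broad range of budgets, no online encoding achieves a better order (Theorem 7).

## 2 Related Work

**Storage against reads.** Our schemes are systematic data structures: a readable input together with a short index. Worst-case trade-offs are known for prefix parities and rank (Gál & Miltersen, 2007; Golynski, 2007), following work on help bits (Nisan et al., 1999). They are also known for matrix problems (Chakraborty et al., 2018; Natarajan Ramamoorthy & Rashtchian, 2020; Garg et al., 2026). These bounds choose a hard family of queries. To our knowledge, none determines which cost profiles are achievable over all batch updates, which is what a scheme tailored to a prediction exploits. Semigroup models assume that stored items are products (Alon & Schieber, 1987).

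**Replacing advice by structure.** Presampling replaces arbitrary advice by fixed input coordinates, with a loss that involves the number of reads (Unruh, 2007; Coretti et al., 2018). Pebbling reductions compress labels that are used before being computed (Pietrzak, 2019). Our proof is also a compression argument. Its difficulty is that one output must certify knowledge of many checkpoints. We hide the read set inside a random set and resample the update, an idea from proofs of the spread lemma (Alweiss et al., 2021; Mossel et al., 2022).

**Preparing without predictions.** In paging, constant-factor extra storage gives a constant competitive ratio (Sleator & Tarjan, 1985). The problem closest to ours is content delivery on a line with priced storage (Charikar et al., 1998; Kantor & Kutten, 2014). We borrow from Kantor and Kutten the rule of keeping a copy within a distance proportional to each request's age. Our storage limit is hard, and our comparator may encode arbitrarily.

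## 3 What can an encoding add to a bank?

**Products and schemes.** Throughout, $G$ is a finite nonabelian group with centre $Z(G)$, and

$$w=\log_2|G/Z(G)|\ge 2 .$$

The snapshot is $x\in G^m$. A mask $J\subseteq[m]$ receives new values $y\in G^J$, and the task is to output the updated ordered product.

An *$S$-bit scheme* has an encoder and an executor. The randomized encoder maps $x$ to one of at most $2^S$ states. The executor receives this state, shared coins $\omega$, the mask and $y$. It reads entries of $x$ adaptively and outputs a group element. Positions in $J$ always count as read, and their overwritten values are available.

For each $J$, the error probability over uniform $x,y$ and all coins must be at most $\eta=2^{-9}$. Let $T(J)$ be the expected number of positions read in the same experiment. All other computation is free. A scheme with error $1/3$ on every input meets this requirement after a majority vote, which multiplies $S$ and $T$ by a constant.

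**Checkpoint banks.** Let $\mathcal B$ partition $[m]$ into $M$ consecutive blocks. Cut $c$ lies between inputs $c$ and $c+1$, and $0,m$ are always cuts. Write $p_c=x_1\cdots x_c$. The bank stores $p_m$ and the coset $p_cZ(G)$ at each interior cut. These $M$ records take $(M-1)w+\log_2|G|$ bits.

In each block, execution skips one longest run of unchanged inputs and reads the rest:

$$R_{\mathcal B}(J)=\sum_{B\in\mathcal B}\bigl(|B|-\text{length of a longest run in }B\setminus J\bigr). \tag{1}$$

Read positions join every changed $j$ to a cut, so $p_{j-1}$ is known modulo the centre. With factors ordered by increasing $j$, the updated product is

$$\Bigl(\prod_{j\in J}p_{j-1}\,y_jx_j^{-1}\,p_{j-1}^{-1}\Bigr)\,p_m . \tag{2}$$

The bank is exact, and its *work*, counting reads and group operations, is $O(R_{\mathcal B}(J)+1)$. Index bookkeeping is free. The cut positions, like a scheme's program, do not depend on values and are not charged as storage.

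**Theorem 1** (One bank dominates on every mask). *For every $S$-bit scheme there is a checkpoint bank $\mathcal B$ with at most $32S/w+1$ records, hence at most $32S+\log_2|G|$ bits, such that*

$$R_{\mathcal B}(J)\le 4100\,T(J)\qquad\text{for every }J\subseteq[m]. \tag{3}$$

Noncommutativity is needed. In an abelian group, the total product alone gives $T(J)=|J|$. Every partition into $M$ blocks has $R_{\mathcal B}(\{j\})\ge m/(2M)$ for some $j$.

**What storage must pay for.** The proof uses an experiment with several rounds. Let $X$ be uniform on $G^m$ and independent of $\omega$. Let $\sigma$ take at most $2^S$ values, with arbitrary dependence on $(X,\omega)$. Fix masks $J_1,\dots,J_n$. In round $s$, the positions in $J_s$ receive fresh uniform values $Y_s$. Either all updates persist, or each is undone after its round.

The executor knows $\sigma$, $\omega$, the masks, $Y_1,\dots,Y_s$ and its earlier reads. It reads entries of $X$, with $J_s$ counted as read, and announces the current product.

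A *site* is an interval $[a,b]$ whose interior $(a,b)$ meets some mask. It is *due* in the first such round. It is *exposed* if $a$ or $b$ is read in or before that round.

**Lemma 2** (Unexposed sites consume storage). *Suppose each round errs with probability at most $\eta$. For any $N$ disjoint sites, the set $\mathcal E$ of exposed sites satisfies*

$$N\le 4S/w+512\,\mathbb E|\mathcal E| . \tag{4}$$

The two endpoint values of a site can vary together while the site's product stays fixed. This hides a group element, and a change in the interior makes the output depend on conjugation by it. One output cannot reveal many such elements. Appendix A therefore constructs many alternative updates that avoid the same unread endpoints, and decodes the hidden elements one at a time.

**From sites to blocks.** For a mask law $P$, let $\nu_P(I)=\mathbb P(J\cap I=\varnothing)$. Write $\langle i,v\rangle$ for the closed interval with ends $i$ and $v$. Define

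$$\Phi_P(M)=\min_{|\mathcal B|\le M}\ \sum_{B\in\mathcal B}\ \min_{v\in B}\ \sum_{i\in B}\bigl(1-\nu_P(\langle i,v\rangle)\bigr). \tag{5}$$

The positions $i\in B$ with $J\cap\langle i,v\rangle=\varnothing$ form an unchanged run. Hence the minimizing partition has $\mathbb E_PR_{\mathcal B}\le\Phi_P(M)$. From now on, put $K=2048$ and $M_0=16S/w+1$.

**Lemma 3** (Domination for one law). *Every $S$-bit scheme and every law $P$ satisfy $\Phi_P(M_0)\le2050\,\mathbb E_PT(J)$.*

*Proof.* Let $\mu_i$ be the probability that position $i$ is read when $J\sim P$. Thus $\sum_i\mu_i=\mathbb E_PT(J)$ and $\mathbb P(i\in J)\le\mu_i$. Call $[a,b]$ *needy* if

$$\lambda:=\mathbb P\bigl(J\cap(a,b)\ne\varnothing\bigr)>K\max(\mu_a,\mu_b).$$

Take $N$ disjoint needy intervals. Draw independent masks from $P$ until every interior has been hit. Run the executor on each mask with the same snapshot, state and coins, undoing each update.

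For one interval, let $s^*$ be its due round. The event $\{s^*\ge s\}$ depends only on earlier masks, so it is independent of round $s$. The exposure probability is therefore at most

$$\sum_{s\ge1}\mathbb P(s^*\ge s)(\mu_a+\mu_b)=\frac{\mu_a+\mu_b}{\lambda}<\frac2K .$$

Apply (4) conditionally on the masks and average. This gives $N\le4S/w+N/2$, so $N\le8S/w$.

A finite family of intervals with no $N+1$ disjoint members is met by $N$ points. Hence at most $8S/w$ positions meet every needy interval. Make these positions singleton blocks, and make each remaining run a block. There are at most $M_0$ blocks, and none contains a needy interval.

In each block choose $v$ minimizing $\mu_v$. For every $i$ in that block,

$$1-\nu_P(\langle i,v\rangle)\le\mu_i+\mu_v+K\max(\mu_i,\mu_v)\le(K+2)\mu_i .$$

Sum over $i$. □

**Proof of Theorem 1.** Consider the finite game between a partition with at most $M_0$ blocks and a mask, with payoff $R_{\mathcal B}(J)-2050\,T(J)$. By Lemma 3 and the minimax theorem, some random partition $\mathcal B'$ satisfies $\mathbb ER_{\mathcal B'}(J)\le2050\,T(J)$ for all $J$.

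Give each interior cut its probability under $\mathcal B'$ as mass. The total mass is at most $16S/w$. Scan from the left, and place a cut whenever the mass accumulated since the last placed cut reaches $1/2$. The resulting partition $\mathcal B$ has at most $32S/w+1$ blocks.

Each block $B\in\mathcal B$ has interior mass below $1/2$. With probability at least $1/2$, it therefore lies inside one block of $\mathcal B'$. In that event $\mathcal B'$ skips at most one unchanged run of $B$, and so reads at least as much of $B$ as $\mathcal B$ does. Summing over blocks gives $R_{\mathcal B}(J)\le2\,\mathbb ER_{\mathcal B'}(J)$. □

**Removing inverses and overwritten values.** A *plain bank* $\pi$ is a plan of Anonymous (2027) with an unrestricted preparation budget. It saves nodes of an ordered binary evaluation tree and skips any saved node whose interval avoids $J$. Its work $C_\pi(J)$ counts executed leaves and combinations.

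**Proposition 4** (The storage cost of plain reuse). *Put $M=\min\{m,\lfloor32S/w\rfloor+1\}$. For every $S$-bit scheme, some plain bank with $M'=O(M\log(2m/M))$ records satisfies*

$$C_\pi(J)\le16400\,T(J)+|J|\lceil\log_2M'\rceil\qquad\text{for every }J. \tag{6}$$

*Conversely, fix $\beta\ge1$, and let $m=M\ell$ be sufficiently large with $\ell\ge(\log_2m)^2$. There is a scheme that stores $2M$ group elements and never consults overwritten values, for which every plain bank with $C_\pi(\{j\})\le\beta\,(T(\{j\})+\log_2m)$ for all $j$ needs $\Omega_\beta(M\log\ell)$ records.*

Appendix B gives the proof. Plain banks use only associativity. Thus (6) also applies to any associative operation containing $G$ as a subgroup, such as composition of possibly singular affine maps, with $T$ measured on values from $G$.

## 4 Predicting for a bank, not for every encoding

Let $W_P^*(S)$ be the infimum of $\mathbb E_PT(J)$ over all $S$-bit schemes, which may be designed with full knowledge of $P$.

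**Corollary 5** (Interval statistics suffice for mean cost). *For every law $P$ and every $S\ge\log_2|G|$,*

$$\frac1{2050}\,\Phi_P\Bigl(1+\frac{16S}{w}\Bigr)\ \le\ W_P^*(S)\ \le\ \Phi_P\Bigl(1+\frac{S-\log_2|G|}{w}\Bigr). \tag{7}$$

*Proof.* The lower bound is Lemma 3. The partition minimizing (5) gives the upper bound. □

The objective (5) is additive over blocks, so dynamic programming finds this partition in polynomial time from the interval validities.

**Deadlines.** The single bank of Theorem 1 satisfies $P(R_{\mathcal B}\le4100L)\ge P(T\le L)$ for every law and every cap $L$.

The per-mask error guarantee can also be dropped. Suppose an $S$-bit procedure answers correctly within $L$ reads with probability $1-\delta$, over $J\sim P$, uniform values and coins. Truncate it at $L$ reads on masks whose conditional failure probability is at most $\eta$, and read everything on other masks. Theorem 1 and Markov's inequality give a bank that exceeds $4100L$ reads with probability at most $512\delta$.

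Anonymous (2027) show that interval statistics can leave an exponential completion gap among plain banks. No encoding removes such a gap.

**Corollary 6** (Encoding does not replace joint information). *Let $\alpha,L\ge1$, let $g\ge1$ be an integer, and put $Q=\lceil136\alpha\rceil$. For a suitable $m$, there are laws $P_\theta$ with identical interval validities such that:*

1. *For each $\theta$, a plain bank with $2g$ records finishes within $6g$ operations with probability at least $1/Q$.*
2. *Every random choice of a scheme with at most $\alpha gw$ bits, made independently of $\theta$, has $\mathbb E\,P_\theta(T\le L)\le e^{-g/8}$ for some $\theta$.*

*Proof.* Take an integer $\ell>16400L/g$ and $g$ regions of length $(Q+1)\ell$. Each region starts with a separator and has $Q$ candidates at distances $\ell,2\ell,\dots,Q\ell$ from it. For $\theta\in\mathbb Z_Q^g$, the law $P_\theta$ draws a uniform $c\in\mathbb Z_Q$. It changes every separator, and candidate $\theta_i+c$ in region $i$.

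An interval either contains a separator or lies in one region, so its validity does not depend on $\theta$. Saving the $2g$ unchanged runs for $c=0$ proves the first claim.

Fix a scheme and its bank from Theorem 1, which has at most $34\alpha g$ cuts. At most that many candidates are *close*, meaning at distance less than $\ell/2$ from a cut. Each changed candidate that is not close forces at least $\ell/2$ reads, and these sets of reads are disjoint. Hence $T(J)\le L$ requires more than $g/2$ close changed candidates.

Under uniform $\theta$, the changed candidates are independent, and at most $g/4$ are close in expectation. Hoeffding's inequality bounds the probability by $e^{-g/8}$. Average over the scheme and choose $\theta$. □

## 5 Perfect prediction saves at most a logarithmic factor

Now updates persist, and the product is required after every round. A scheme may rewrite its state, but carries only $S$ bits between rounds. Its initial preparation is free. For every mask sequence, each round must err with probability at most $\eta$ on independent uniform values.

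A *clairvoyant* scheme knows the whole mask sequence, but not future values. An *online* scheme knows only past and current masks. Let $T[t,t']$ be the expected number of reads in rounds $t$ through $t'$, and let $T_{\rm tot}$ be the total.

**Theorem 7** (The value of clairvoyance). *Let $m\ge2$.*

*(a) For every $M$ there is a deterministic online checkpoint bank that keeps at most $2M$ records between rounds and has the following guarantee. For every mask sequence and every clairvoyant $S$-bit scheme with $36(16S/w+1)\le M$, its total work is*

$$O\bigl((T_{\rm tot}+m)\log m\bigr). \tag{8}$$

*(b) Let $m$ be sufficiently large and $\log_2m\le M\le\sqrt m$. There is a random sequence of singleton masks on which a clairvoyant checkpoint bank with $O(M)$ records has expected work $O(nm^{1/4}+m)$ over $n$ rounds. For every $\alpha\ge1$, every online scheme with at most $\alpha Mw$ bits makes $\Omega(nm^{1/4}\log m/\alpha)$ expected reads on it.*

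*All implied constants are absolute.*

**The online rule.** Keep an integer clock $\tau$, initially zero, and stamp each change with the current clock value. Maintain one invariant: *every past change at position $j$ with stamp $s$ has a cut in its ball $[j-(\tau-s),\,j+(\tau-s)]$.*

Serve the changes of a round one at a time. For a change at $j$, read from $j$ to the nearest cut, apply (2), and insert cut $j$. After the round, delete interior cuts one at a time while the invariant permits. If more than $M$ blocks remain, increase $\tau$ by one and repeat the deletions. This terminates because every ball eventually contains cut $0$.

Block products are kept modulo the centre in a balanced search tree with subtree products. Cancellation splits a block once one side has been read. Each change, insertion and deletion therefore costs $O(\log m)$ operations beyond work proportional to its reads. Cuts and stamps depend only on the masks.

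**What a clairvoyant scheme certifies.** At every moment, some fixed bank is as good as the scheme over all horizons at once.

**Lemma 8** (One bank for all horizons). *Fix a mask sequence and a clairvoyant $S$-bit scheme. For every round $t$, some partition $\mathcal B$ with at most $M_0$ blocks satisfies*

$$R_{\mathcal B}(J_t\cup\dots\cup J_{t'})\le K\,T[t,t']\qquad\text{for all }t'\ge t. \tag{9}$$

*Proof.* The inputs before round $t$ are uniform and independent of the coins. Use them as the snapshot in Lemma 2. Call a site needy if each endpoint is read, from round $t$ through its due round, with probability below $1/K$. By (4), at most $8S/w$ needy sites are pairwise disjoint. As in Lemma 3, there is a partition into at most $M_0$ blocks, none containing a needy site.

Let $D$ be the set of positions read in rounds $t,\dots,t'$ with probability at least $1/K$. Then $|D|\le KT[t,t']$, and $D$ contains every changed position. Within a block, no changed position lies between two positions outside $D$, since these would bound a needy site. The block's positions outside $D$ thus lie in one unchanged run, and the left side of (9) is at most $|D|$. □

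Appendix C uses (9) to bound first the clock and then the reads. It also proves part (b).

## 6 Discussion and limitations

For finite nonabelian products, encoding improves on checkpoints by at most constant factors in storage and reads. The choice that matters is where the checkpoints go. Prediction can change deadline completion exponentially. Given constant-factor extra storage, it can reduce long-run total work only logarithmically.

The constants are large and have not been optimized. The theorems concern exact outputs and schemes that work on uniformly random values. A scheme may do better on structured values or with approximate outputs. Preparation work is unrestricted in Sections 3 and 4. Planning is uncharged, including the last-change stamps used by the online rule. The bank in Theorem 1 comes from a minimax argument, and we give an efficient construction only for mean cost under a given law. Theorem 7 uses inverses and overwritten values, and it bounds total work rather than missed deadlines. Its sharp form for plain banks remains open.

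## A UNEXPOSED SITES CONSUME STORAGE

We prove Lemma 2. If $\mathbb E|\mathcal E|>\eta N$, then (4) is immediate. Assume $\mathbb E|\mathcal E|\le\eta N$; we show $N\le4S/w$. Site $k$ is $[a_k,b_k]$ and is due in round $s_k$. Entropies are in bits, and $h$ is the binary entropy function.

**Hidden variables.** Fix coset representatives $\mathcal T$ for $G/Z(G)$. Write $X_{a_k}=\xi_kz_k$ with $\xi_k\in\mathcal T$ and $z_k$ central. Let $g_k$ be the product of the site's interior, and put $\Pi_k=X_{a_k}g_kX_{b_k}$.

The *background* $W$ consists of $\omega$, all $Y_s$, all entries of $X$ other than site endpoints, and all $z_k$ and $\Pi_k$. Given $g_k$, the map $(X_{a_k},X_{b_k})\mapsto(\xi_k,z_k,\Pi_k)$ is a bijection. Hence the $\xi_k$ are independent, uniform on $\mathcal T$, and independent of $W$. Given $W$, the variable $\xi_k$ determines both endpoint values of site $k$.

**Padding the read set.** Let $A_0$ be an independent, uniformly random set of sites. For round $s$, define

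- $\mathcal P_s=\{k:s_k\ge s\}$;
- $\mathcal E_s$, the sites of $\mathcal P_s$ with an endpoint read in rounds $1,\dots,s$;
- $D_s\subseteq\mathcal E_s$, those for which this first happens in round $s$;
- $A_s=(A_0\cap\mathcal P_s)\cup\mathcal E_s$ and $\mathcal F_s=(X,\sigma,\omega,Y_1,\dots,Y_{s-1})$.

Each $\mathcal E_s$ is contained in $\mathcal E$, and the sets $D_s$ are disjoint.

Given $(\mathcal F_s,Y_s)$, the set $A_s$ is uniform among the supersets of $\mathcal E_s$ in $\mathcal P_s$. Its divergence from the uniform law on supersets of $\mathcal E_s\setminus D_s$ is $|D_s|$. The latter law depends only on $\mathcal F_s$. Therefore

$$\sum_sI(Y_s;A_s\mid\mathcal F_s)\le\sum_s\mathbb E|D_s|\le\eta N. \tag{10}$$

Let $\mathcal E_s(y)$ be the set obtained when $y$ replaces $Y_s$. By Bayes' rule,

$$\mathbb P(Y_s=y\mid\mathcal F_s,A_s)\ \propto\ 2^{|\mathcal E_s(y)|}\,\mathbf 1\{\mathcal E_s(y)\subseteq A_s\}. \tag{11}$$

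**Most sites keep a nearly uniform update.** Fix $k$ and put $s=s_k$. Let $Y_s^{<k}$ be the part of $Y_s$ at positions up to $a_k$. Let $g_k'$ be the product of the site's interior in round $s$, and put $\delta_k=g_k'g_k^{-1}$. The interior contains a fresh uniform value, so $\delta_k$ is uniform on $G$ given $(\mathcal F_s,Y_s^{<k})$.

Let $q_k$ be the law of $Y_s$ given $(\mathcal F_s,A_s,Y_s^{<k})$. Call $k$ *good* if, under $q_k$,

1. the executor errs in round $s$ with probability below $1/8$, and
2. $\delta_k$ has total variation distance below $1/4$ from uniform.

By Markov's inequality, the first condition fails with probability at most $8\eta$.

For the second, note that given $\mathcal F_s$, the variable $\delta_k$ depends only on the coordinates of $Y_s$ interior to site $k$. The left-to-right chain rule and (10) give

$$\sum_kI(\delta_k;A_{s_k}\mid\mathcal F_{s_k},Y_{s_k}^{<k})\le\eta N .$$

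The $k$th term is the expected divergence from uniform of $\delta_k$ under $q_k$. By Pinsker's inequality, distance at least $1/4$ forces divergence at least $1/8$. Combining both conditions,

$$\sum_k\mathbb P(k\text{ is not good})\le16\eta N. \tag{12}$$

**Decoding a good site.** Order the sites by due round, and from right to left within a round. A decoder for site $k$ receives

$$W,\quad A_0,\quad \xi_{A_0},\quad \sigma,\quad \mathcal E,\quad \xi_{\mathcal E},\quad\text{and }\xi_{k'}\text{ for all earlier }k'. \tag{13}$$

We claim that it recovers $\xi_k$ whenever $k$ is good. This is trivial for $k\in\mathcal E$, so assume $k\notin\mathcal E$. Changed positions count as read, so neither endpoint of site $k$ changes through round $s=s_k$.

First, the decoder can compute $q_k$. Every endpoint read in rounds $1,\dots,s$ belongs to an exposed site or to a site due before round $s$. The decoder can thus replay these rounds and find $A_s$. It knows $\xi$ on $A_s\subseteq A_0\cup\mathcal E$. For each $y$ it reruns round $s$, stopping if an endpoint of a site in $\mathcal P_s\setminus A_s$ is requested. This yields the weights (11), and the executor's answer for every $y$ of positive weight. Conditioning on $Y_s^{<k}$ gives $q_k$.

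Second, since $X_{a_k}g_k'X_{b_k}=\xi_k\delta_k\xi_k^{-1}\Pi_k$, the correct answer under $q_k$ is

$$U\,\xi_k\,\delta_k(y)\,\xi_k^{-1}\,\Pi_k\,V(y). \tag{14}$$

Here $U$ and $V(y)$ are the current products to the left and right of the site. The factor $U$ is unknown, but constant under $q_k$. The decoder can compute $\delta_k(y)$. It can also compute $V(y)$: each site $k'$ to the right either has known $\xi_{k'}$, or is unexposed and due after round $s$. In the latter case it is unchanged and contributes $\Pi_{k'}$.

The decoder looks for a pair $(u,\xi)\in G\times\mathcal T$ such that (14), with this pair in place of $(U,\xi_k)$, matches the executor's answer with $q_k$-probability above $7/8$. For good $k$, the true pair qualifies. Any qualifying pair therefore satisfies

$$u\,\xi\delta_k\xi^{-1}=U\,\xi_k\delta_k\xi_k^{-1} \tag{15}$$

with probability above $3/4$.

Suppose $\xi\ne\xi_k$. If two values $\delta,\delta'$ both solve (15), then $\delta^{-1}\delta'$ commutes with the noncentral element $\xi_k^{-1}\xi$. The solutions thus lie in one coset of a proper subgroup. That coset has uniform measure at most $1/2$, and hence $q_k$-probability below $3/4$. This is a contradiction, so $\xi=\xi_k$.

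**Counting entropy.** Given $(W,A_0,\xi_{A_0})$, the vector $(\xi_k)$ has entropy $wN/2$. The additional data $(\sigma,\mathcal E,\xi_{\mathcal E})$ have entropy at most $S+Nh(\eta)+\eta Nw$. Apply the chain rule in the decoding order. Fano's inequality, (12) and concavity of $h$ give

$$\frac{wN}2\le S+Nh(\eta)+\eta Nw+Nh(16\eta)+16\eta Nw .$$

At $\eta=2^{-9}$ we have $h(\eta)+h(16\eta)<1/4\le w/8$ and $17\eta<1/8$. Hence $wN/4\le S$. □

## B PLAIN REUSE

**Upper bound in Proposition 4.** Start from the partition of Theorem 1. Cut each block $B$ at distances $1,2,4,\dots$ from both ends. This makes at most $2\log_2|B|+3$ pieces, and by concavity $O(M\log(2m/M))$ pieces in all.

In each block, the checkpoint bank reads a prefix and a suffix that contain all changes. The pieces meeting a prefix of length $a$ lie within the first $2a$ positions, and likewise for a suffix. The pieces meeting $J$ therefore have total length at most $2R_{\mathcal B}(J)$.

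Place a balanced binary tree above the pieces, and save every piece and every node above them. Recomputing the invalid pieces costs at most $4R_{\mathcal B}(J)$. They have at most $|J|\lceil\log_2M'\rceil$ ancestors. Now apply (3).

**Lower bound.** Use $M$ blocks of length $\ell$. In each block, mark the offsets $2^h\in[\sqrt\ell,\ell]$. For each block, the scheme stores the prefix product at its end and the ordered product of its marked values.

Suppose only the marked position $j$ at offset $2^h$ changes. The scheme recovers $x_j$ by reading the block's other marked values. It recovers $p_{j-1}$ by reading from the start of the block, and then applies (2). Thus $T(\{j\})\le2^h+\log_2\ell\le2\cdot2^h$. On other masks it reads all current values.

A plain bank executes every leaf from $j$ up to the next record boundary, or up to $m$, because any record containing such a leaf also contains $j$. Its allowed work is at most $3\beta2^h$. So whenever $4\beta2^h\le\ell$, it has a record boundary at an offset in $[2^h,4\beta2^h)$. Each block contains $\Omega_\beta(\log\ell)$ disjoint ranges of this form, and each record has two boundaries. □

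## C THE VALUE OF CLAIRVOYANCE

### C.1 Proof of Theorem 7(a)

Let $\Theta$ be the final clock value. Scales $r$ range over $1,2,4,\dots,2^{\lceil\log_2m\rceil}$, and $q=O(\log m)$ is their number. Let $U[\tau,r]$ be the set of positions changed with stamps in $[\tau,\tau+r]$.

For $0\le\tau<\Theta$, let $\mathcal B_\tau$ be the partition of Lemma 8 for the first round with stamp at least $\tau$. If there is no such round, use one block. Put $\Lambda(\tau,r)=R_{\mathcal B_\tau}(U[\tau,r])$. At scale $r$, a round belongs to at most $r+1\le2r$ windows. By (9),

$$\sum_{\tau=0}^{\Theta-1}\sum_r\frac{\Lambda(\tau,r)}r\le2Kq\,T_{\rm tot}. \tag{16}$$

**Bounding the clock.** For a set $U$, let $\Gamma_r(U)$ be the total length of the gaps of length at most $r$ between consecutive points of $U$.

When the clock leaves the value $\tau$, there are at least $M$ interior cuts and none can be deleted. Each is therefore the only cut in some past change's ball. The balls of alternate cuts are disjoint, which gives at least $M/2$ disjoint balls.

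Take two consecutive such balls, with centres at distance $d$, and let $r$ be the least scale with $r\ge d$. Both radii are below $d$, so both centres lie in $U[\tau-r,r]$. The stretch between them contributes $d>r/2$ to $\Gamma_r(U[\tau-r,r])$. These stretches do not overlap, so

$$M/2-1\le2\sum_r\Gamma_r(U[\tau-r,r])/r .$$

Sum over $\tau$, and shift time separately at each scale. At scale $r$, at most $r$ windows start at a negative time, and each has $\Gamma_r\le m$. Hence

$$\Theta(M/2-1)\le2qm+2\sum_{\tau=0}^{\Theta-1}\sum_r\Gamma_r(U[\tau,r])/r. \tag{17}$$

Now execute $\mathcal B_\tau$ on the mask $U[\tau,r]$. A gap $(j,j']$ of length at most $r$ consists of read positions and of entire skipped runs of length at most $r$. In a block longer than $2r$, such a run is no longer than the block's read part. Consequently

$$\Gamma_r(U[\tau,r])\le2\Lambda(\tau,r)+\sum_{B\in\mathcal B_\tau:\,|B|\le2r}|B| .$$

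For each block, $\sum_{r\ge|B|/2}|B|/r\le4$. Substituting in (17) and using (16),

$$\Theta(M/2-1)\le2qm+8M_0\Theta+8Kq\,T_{\rm tot}.$$

Since $M\ge36M_0$, we obtain

$$M\Theta=O\bigl(q(T_{\rm tot}+m)\bigr). \tag{18}$$

**Bounding the reads.** For a change $e$ at position $j$ with stamp $s$, let $\rho_e$ be the minimum of $m$ and of $\max(|j-j'|,s-s')$ over all previously served changes $(j',s')$. By the invariant, serving $e$ takes at most $2\rho_e+1$ reads.

If $\rho_e\ge1$, call $e$ *pending* at the integer times $\tau$ with $\rho_e/2\le s-\tau\le\rho_e$. There are at least $\rho_e/2$ such times, all in $[-m,\Theta-1]$.

Suppose $e'=(j',s')$ precedes $e$ and both are pending at $\tau$. Then $s-s'<\rho_e$, so

$$|j-j'|\ge\rho_e\ge s-\tau\ge s'-\tau\ge\rho_{e'}/2 .$$

Hence the intervals $[j-\rho_e/4,\,j+\rho_e/4]$ of the changes pending at one time are disjoint.

For $\tau<0$, the same inequalities make pending positions $|\tau|$-separated. There are then at most $2m/|\tau|$ of them, which sums to $O(qm)$.

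For $\tau\ge0$, at most $M_0+1$ of these intervals contain a cut of $\mathcal B_\tau$. For any other pending $e$, let $r$ be the least scale with $r\ge\rho_e$. Then $j\in U[\tau,r]$. On this mask, $\mathcal B_\tau$ reads from $j$ to an end of its block. This includes more than $\rho_e/4>r/8$ positions in the interval of $e$. The number of changes pending at $\tau$ is thus at most

$$M_0+1+8\sum_r\Lambda(\tau,r)/r .$$

Summing over $\tau$ and using (16) and (18) gives $\sum_e\rho_e=O(q(T_{\rm tot}+m))$.

Finally, there are at most $T_{\rm tot}$ changes, because changed positions count as read. Each causes at most one insertion and one later deletion, so tree maintenance costs $O(T_{\rm tot}\log m)$. The initial product costs $O(m)$. This proves (8). □

### C.2 Proof of Theorem 7(b)

**The sequence.** Put

$$v=\lceil m^{1/4}\rceil,\qquad q=\lfloor(\log_2m)/6\rfloor,\qquad k=\lfloor M/(6q)\rfloor\ge1 .$$

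Then $M/12\le kq\le M/6$, and $vk2^q<m$ for large $m$. View $[m]$ as a cycle, with a head at position $vt$ in round $t$.

Round $t$ changes position $vt-\lambda_t$, where the lags $\lambda_t$ are independent. For $1\le i\le q$, with probability $2^{-i}$ the lag is a uniform integer in $(vk2^{i-1},vk2^i]$. Otherwise it is zero.

**The clairvoyant bank.** Keep a cut at the head. When the head passes the position to be changed in round $t$, which happens in round $t-\lfloor\lambda_t/v\rfloor$, reserve a cut there until round $t$. Reservations dated before the first round are made during an initial $O(m)$ preparation. Moving the head, placing a reserved cut, and serving its change each cost $O(v+\log m)=O(v)$.

The number of reservations wanted after a given round is a sum of independent indicators. Its mean is at most $\mathbb E\lambda_t/v\le kq\le M/6$. Refuse a reservation if at least $M$ others are wanted at the moment it would begin. At most $M$ are then held at any time.

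By Chernoff's bound, a reservation is refused with probability at most $(e/6)^M\le2^{-M}\le1/m$. A change whose reservation was refused costs $O(m)$. The expected work is therefore $O(v)$ per round.

**Every online scheme.** Condition on the earlier masks. The current inputs are uniform and independent of the coins, so the next round is executed by a scheme in the sense of Section 3. By Lemma 3, its expected reads are at least $\mathbb ER_{\mathcal B}/2050$ for some partition with at most $16\alpha M+1$ blocks.

The $q$ lag ranges are disjoint arcs. Suppose the cuts divide arc $i$ into $n_i$ pieces, so that $\sum_in_i\le18\alpha M$. A change at the $a$th position of a piece of length $p$ costs at least $\min(a,p+1-a)$ reads. These costs sum to at least $p^2/4$ over the piece. By convexity, a uniform change in arc $i$ costs at least $vk2^{i-1}/(4n_i)$ on average. Therefore

$$\mathbb ER_{\mathcal B}\ge\frac{vk}8\sum_{i=1}^q\frac1{n_i}\ge\frac{vkq^2}{144\,\alpha M}=\Omega\Bigl(\frac{v\log m}{\alpha}\Bigr).$$

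Summing over rounds completes the proof. □
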